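# Information Gain over Crowd Access Paths: Nesting Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods for buying crowd answers rely on diminishing returns. Nushi et al. (2015) state that information gain has this property, submodularity, in their Access Path Model. We show that the statement is false as formulated: in a binary model with two identical workers, the second vote is worth more than the first. Their argument establishes a different statement, about prefixes of the workers on each path. We prove that statement in full, in a few lines, from one identity and one entropy inequality. The proof gives the submodular inequality for any two sets of votes that are nested on every path, and we show that it can fail for every other pair. The published greedy guarantee fails too, but the corrected theorem yields a $(1-1/e)$-approximation by a different algorithm.

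## 1 Introduction

Workers who consult the same source tend to make the same mistakes. The **Access Path Model** (APM) of Nushi et al. (2015) represents this by placing a hidden variable between the task and each group of workers. Their main result, Theorem 1, says that the information a set of votes carries about the task is submodular. Their Theorem 2 derives from it a guarantee for buying votes greedily, one at a time.

Votes from one group can, however, be complements. Their agreement may reveal that the group has found something, while a single vote is hard to tell from a guess. Throughout, information is measured in bits and $h$ is the binary entropy function.

**Example 1.** *The answer $Y$ to a question is equally likely to be yes or no. If it is yes, a forum contains a confirming post with probability $1/2$. If it is no, there is no such post. Two workers read the forum. Each votes yes if the post exists, and otherwise tosses a private fair coin.*

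This is an APM with one path, whose hidden variable records whether the post exists. Table 1 gives the law of the votes.

| | (yes, yes) | (yes, no) | (no, yes) | (no, no) |
|---|---|---|---|---|
| $Y=$ no | 1/4 | 1/4 | 1/4 | 1/4 |
| $Y=$ yes | 5/8 | 1/8 | 1/8 | 1/8 |

*Table 1: The two votes of Example 1, given the task.*

Let $F(k)$ be the mutual information between $Y$ and $k$ votes. The last three columns are equal, so merging them loses no information. Hence

$$
\begin{aligned}
F(1)&=h(\tfrac58)-\tfrac12h(\tfrac12)-\tfrac12h(\tfrac34)\approx0.0488,\\
F(2)&=h(\tfrac7{16})-\tfrac12h(\tfrac14)-\tfrac12h(\tfrac58)\approx0.1058.
\end{aligned}
$$

Submodularity requires $F(2)\le 2F(1)$. But

$$
F(2)-2F(1)=\frac1{16}\log_2\frac{5^{25}}{2^{24}\,3^{9}\,7^{7}}>0,
$$

since the numerator exceeds $2.98\cdot10^{17}$ and the denominator is below $2.72\cdot10^{17}$. This refutes both Theorem 1 and Lemma 1 of Nushi et al. as stated.

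### 1.1 Contributions

Because the printed theorem is false, we cannot prove it at its stated strength. We prove the following instead.

- **A short proof of the valid statement.** Theorem 1 contains the prefix statement established in the original appendix, with no added hypothesis. Its proof needs no auxiliary network, single-path lemma or case distinction.
- **A matching converse.** Theorem 2 shows that Theorem 1 covers every instance of the submodular inequality that holds in all APMs.
- **Consequences for optimization.** Single-vote greedy selection has no constant approximation ratio (Theorem 3). Selecting prefixes achieves $1-1/e$ (Theorem 4).

## 2 Problem Statement

There are $N$ access paths with $M$ workers each. Worker $j$ on path $i$ casts a vote $X_{ij}$ on the task $Y$. Let $V$ be the set of all pairs $(i,j)$. For $S\subseteq V$, write $X_S$ for the votes in $S$ and $S_i$ for the part of $S$ on path $i$. The **information gain** is

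$$
f(S)=I(Y;X_S)=H(Y)-H(Y\mid X_S).
$$

It satisfies $f(\emptyset)=0$, and it is non-decreasing because conditioning does not increase entropy.

**Problem 1 (Diminishing Returns).** *For which $S,T\subseteq V$ does every APM satisfy*

$$
f(S)+f(T)\ \ge\ f(S\cup T)+f(S\cap T)\,? \tag{1}
$$

A **prefix** is a set $q_{ij}=\{(i,1),\dots,(i,j)\}$. Let $Q$ be the collection of all $NM$ prefixes. For $A\subseteq Q$, put $g(A)=f(\bigcup A)$. Two statements must be kept apart.

- **Vote form:** $f$ is submodular, that is, (1) holds for all $S,T$. Nushi et al. state this and use it to analyze their algorithm.
- **Prefix form:** $g$ is submodular, that is, $g(A\cup\{q\})-g(A)\ge g(A'\cup\{q\})-g(A')$ for all $A\subseteq A'\subseteq Q$ and $q\in Q\setminus A'$. The calculations in their appendix prove this. They write $Z_{ij}$ for the votes in $q_{ij}$.

An **access plan** specifies a number of votes for each path. We identify it with the corresponding union of prefixes.

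**Problem 2 (Plan Selection).** *Given a price $c_i>0$ per vote on path $i$ and a budget $B$, maximize $f(S)$ over plans with $\sum_i c_i|S_i|\le B$.*

We write $\mathrm{OPT}$ for the maximum.

## 3 Access Path Model

The APM is a tree with root $Y$, one hidden variable $Z_i$ per path, and the votes as leaves. All variables take finitely many values, and

$$
p(y,z,x)=p(y)\prod_{i=1}^N\Big(p(z_i\mid y)\prod_{j=1}^M p(x_{ij}\mid z_i)\Big).
$$

The conditional probability tables are arbitrary. We call the model **shared** if all workers on a path have the same table, and **binary** if all variables take values in $\{0,1\}$.

Our counterexamples are shared and binary. Our positive results use just one property of the model: the vote vectors of the $N$ paths are mutually independent given $Y$.

## 4 Crowd Access Optimization

### 4.1 Submodularity of information gain

Call $S$ and $T$ **pathwise nested** if, for each $i$, either $S_i\subseteq T_i$ or $T_i\subseteq S_i$. The direction may depend on $i$. Any two unions of prefixes are pathwise nested.

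**Theorem 1.** *In every APM, inequality (1) holds for all pathwise nested $S,T$. In particular, $g$ is submodular.*

*Proof.* Since the paths are independent given $Y$,

$$
f(S)=H(X_S)-\sum_{i=1}^N H(X_{S_i}\mid Y). \tag{2}
$$

By nesting, the sets $S_i\cup T_i$ and $S_i\cap T_i$ are $S_i$ and $T_i$ in some order. So the sum in (2) contributes equally to both sides of (1). What remains of (1) is

$$
H(X_S)-H(X_{S\cap T})\ \ge\ H(X_{S\cup T})-H(X_T).
$$

This says $H(X_S\mid X_{S\cap T})\ge H(X_S\mid X_T)$, which holds because conditioning does not increase entropy.

For $A\subseteq A'\subseteq Q$ and $q\in Q$, apply (1) to $S=q\cup\bigcup A$ and $T=\bigcup A'$. Since $S\cap T\supseteq\bigcup A$ and $f$ is non-decreasing, we get $g(A\cup\{q\})+g(A')\ge g(A'\cup\{q\})+g(A)$. ∎

**Comparison with the original proof.** Nushi et al. recast one path as a chain of auxiliary variables and prove a lemma about it by data processing. They then treat two additions to the same path by averaging that lemma over the votes on the other paths. Additions to different paths require a separate entropy calculation. The cancellation in (2) replaces all of these steps, and it does not need workers to be interchangeable.

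**Why the vote form does not follow.** Take one shared path, and let $F(k)$ be the gain from $k$ votes. For $j<j'<l$, the prefix form says

$$
F(l)-F(j)\ \ge\ F(l)-F(j'),
$$

which is monotonicity of $F$. The vote form says

$$
F(j+1)-F(j)\ \ge\ F(j'+1)-F(j'),
$$

which is concavity. The original proof passes from $g$ to $f$ because the two functions take the same values. But a fixed prefix adds different numbers of votes to different plans, so submodularity does not transfer.

**Sharpness.** The next theorem completes the answer to Problem 1. Describe a binary worker by $a_z=P(X_{ij}=1\mid Z_i=z)$. Call the worker *noisy and informative* if $a_0\ne a_1$ and at least one of these numbers lies in $(0,1)$. A worker who errs with probability $1/4$ on either label is an example.

**Theorem 2.** *Let $S,T$ be sets that are not pathwise nested, and fix any noisy and informative worker table. Then (1) fails in some binary APM in which $Y$ is uniform and every worker has that table.*

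*Sketch.* Choose a path on which the sets are not nested, and make the others uninformative. Let its hidden variable equal $1$ only when $Y=1$, and then with small probability $\delta$. To leading order in $\delta$, the gain from $k$ votes is proportional to $t^k-1$ for some $t>1$. This is strictly convex in $k$. Appendix A gives the full proof.

### 4.2 Optimization scheme

The GREEDY algorithm of Nushi et al. repeatedly buys the affordable vote with the largest marginal gain per unit price. Their Theorem 2 claims a value of at least $(1-e^{-(1-\gamma)})\,\mathrm{OPT}$, where $\gamma=\max_i c_i/B$. That claim is also false.

**Theorem 3.** *For every integer $B\ge2$, there is a shared binary APM with two paths and unit prices on which GREEDY, given exact values of $f$, obtains at most $80B\,2^{-B}\,\mathrm{OPT}$, and $\mathrm{OPT}>0$.*

At $B=12$ this ratio is below $0.24$, while the claimed guarantee is about $0.60$.

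*Sketch.* Put $\delta=2^{-B}$. The first path is Example 1 with a post that appears with probability $\delta$ when the answer is yes. One vote on it is worth less than $\delta^2$, but $B$ votes are worth at least $\delta/20$. A second path offers at least $\delta^2$ at every step and at most $4B\delta^2$ in total. GREEDY never leaves the second path. Appendix B gives the full proof.

**Recovering a guarantee.** Theorem 1 suggests optimizing over $Q$. We use the following result of Sviridenko (2004). Given a non-negative, non-decreasing submodular function on $n$ elements, with positive integer prices and budget, one can find an affordable set of value at least $1-1/e$ times the optimum using $O(n^5)$ function evaluations.

**Theorem 4.** *In every APM with integer prices and budget, an affordable plan of value at least $(1-1/e)\,\mathrm{OPT}$ can be found using $O((NM)^5)$ exact evaluations of $f$.*

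*Proof.* Give $q_{ij}$ the price $jc_i$ and apply Sviridenko's algorithm to $g$, as Theorem 1 permits. An optimal plan is a union of prefixes, at most one per path, with the same total price. So the algorithm returns an affordable $A$ with $g(A)\ge(1-1/e)\,\mathrm{OPT}$. The plan $\bigcup A$ has value $g(A)$ and costs no more than $A$. ∎

### 4.3 Discussion

The violations of (1) are strict, and $f$ is continuous in the model parameters. They therefore persist when all table entries are made positive.

Our counterexamples use an asymmetric table $p(z_i\mid y)$. The original model allows this, and neither the original theorem nor its proof invokes symmetry. We do not decide the vote form for the subfamily of shared binary models in which every table is symmetric.

Theorem 3 concerns the worst case. It does not contradict the good performance of GREEDY that Nushi et al. measured on their datasets.

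## 5 Related Work

**Submodularity of information.** The model, the prefix function $g$ and the first proof of its submodularity are due to Nushi et al. (2015). We know of no other proof for this model and no earlier correction of their statements. The closest argument to ours is Proposition 2 of Krause and Guestrin (2005). For conditionally independent observations, they write information gain as joint entropy minus an additive term, and use the submodularity of entropy (Fujishige 1978). Equation (2) is their decomposition applied to whole paths. Our addition is that the subtracted term still cancels under pathwise nesting, together with the converse in Theorem 2.

**Integer lattices.** Restricted to plans, (1) is known as lattice submodularity, which is weaker than diminishing returns (Soma and Yoshida 2018). The last step in the proof of Theorem 1 is the weak diminishing returns property of Soma et al. (2014). They also give a $(1-1/e)$-approximation for monotone lattice submodular functions under a budget. Theorem 4 is thus an application of known algorithms.

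**Increasing returns.** Nonconcavity of the value of information is a classical subject (Radner and Stiglitz 1984; Frazier and Powell 2010). Krause and Guestrin (2005) use a parity example to show that information gain is not submodular in general. Neagu, Pemmaraju and Adhikari (2026) note that labels with a shared error can violate submodularity, and bound the effect through the noise covariance. Our examples exhibit the failure within the shared binary APM. Appendix A uses two standard tools: the quadratic expansion of relative entropy and the product formula for $\chi^2$-divergence.

## 6 Conclusion

The submodular inequality holds throughout the Access Path Model exactly for pairs of vote sets that are nested on every path. For those pairs, the conditional entropies cancel and a basic entropy inequality remains. This suffices for near-optimal planning by prefixes. It does not justify buying votes one at a time.

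## Appendix A: Proof of Theorem 2

After renaming the hidden states if necessary, assume $0<a_0<1$. Put

$$
t=\frac{a_1^2}{a_0}+\frac{(1-a_1)^2}{1-a_0}=1+\frac{(a_1-a_0)^2}{a_0(1-a_0)}>1.
$$

**Lemma 1.** *Let $Y$ be a fair bit and $Z=Y\wedge U$, where $U$ is an independent bit with $P(U=1)=\delta$. For fixed $k\ge0$, as $\delta\to0$, the gain from $k$ votes on the path $Z$ is*

$$
F(k)=\frac{\delta^2}{8\ln2}\,(t^k-1)+O(\delta^3).
$$

*Proof.* Let $P_z$ be the law of the $k$ votes given $Z=z$. The law $P_0$ has full support. Put $R=P_1/P_0-1$, and let $\mathbb E_0$ denote expectation under $P_0$. Both laws are products, so $\mathbb E_0(P_1/P_0)^2=t^k$, and hence $\mathbb E_0R^2=t^k-1$.

Relative to $P_0$, the votes have density $1$ given $Y=0$, density $1+\delta R$ given $Y=1$, and density $1+\delta R/2$ unconditionally. With $\psi(x)=(1+x)\ln(1+x)$, the definition of mutual information gives

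$$
F(k)\ln 2=\mathbb E_0\big[\tfrac12\psi(\delta R)-\psi(\delta R/2)\big].
$$

Since $R$ is bounded and $\psi(x)=x+x^2/2+O(x^3)$, the right side equals $\delta^2\,\mathbb E_0R^2/8+O(\delta^3)$. ∎

*Proof of Theorem 2.* Choose a path $i$ for which $r=|S_i\setminus T_i|$ and $s=|T_i\setminus S_i|$ are both positive, and let $m=|S_i\cap T_i|$. Define $Z_i$ as in Lemma 1, and make every other hidden variable constant. The votes on the other paths are then independent of $Y$ and path $i$ jointly, so $f(L)=F(|L_i|)$ for every $L\subseteq V$. By Lemma 1,

$$
f(S\cup T)+f(S\cap T)-f(S)-f(T)=\frac{\delta^2}{8\ln2}\,t^m(t^r-1)(t^s-1)+O(\delta^3).
$$

This is positive for small $\delta>0$, so (1) fails. ∎

## Appendix B: Proof of Theorem 3

Put $M=B$, $\delta=2^{-B}$ and $\eta=4\delta^2$. Since $B\ge2$, we have $\delta\le1/4$ and $B\eta\le1/2$. Take mutually independent bits $Y,U,C_j,W_j$ for $1\le j\le B$, where $Y$ and the $C_j$ are fair, $P(U=1)=\delta$ and $P(W_j=1)=\eta$. Define a shared binary APM by

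$$
Z_1=Y\wedge U,\quad X_{1j}=Z_1\vee C_j,\qquad Z_2=Y,\quad X_{2j}=Z_2\wedge W_j.
$$

**The first vote on path 1 gains less than $\delta^2$.** It equals $1$ with probability $1/2$ given $Y=0$, and with probability $(1+\delta)/2$ given $Y=1$. Take $\psi$ as in Appendix A. Using $H(X_{11})\le1$ and $\psi(x)\le x+x^2$,

$$
I(Y;X_{11})\le\frac{1-h\big(\frac{1+\delta}2\big)}{2}=\frac{\psi(\delta)+\psi(-\delta)}{4\ln2}\le\frac{\delta^2}{2\ln2}<\delta^2.
$$

The set $\{(1,1)\}$ is pathwise nested with any set of votes on path 2. By Theorem 1, the same bound holds for its marginal gain after any such votes.

**Each successive vote on path 2 gains at least $\delta^2$.** Suppose $k<B$ votes have been bought, all on path 2. The gain from the next one is the expected relative entropy of the new posterior of $Y$ with respect to the old one. Every outcome of the $k+1$ votes contributes a non-negative amount. The outcome $(0,\dots,0,1)$ has probability

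$$
\tfrac12\eta(1-\eta)^k\ \ge\ \tfrac12\eta(1-B\eta)\ \ge\ \delta^2.
$$

On this outcome, the posterior probability of $Y=1$ moves from at most $1/2$ to $1$, which is a relative entropy of at least one bit.

**GREEDY obtains at most $4B\delta^2$.** By the two preceding bounds and induction, its output $S$ consists of the $B$ votes on path 2. The vector $W=(W_1,\dots,W_B)$ is independent of $Y$, so

$$
f(S)\le I(Y;X_S,W)=I(Y;X_S\mid W)=P(W\ne0)\le B\eta=4B\delta^2.
$$

**The optimum is at least $\delta/20$.** Let $T$ consist of the $B$ votes on path 1. They all equal $1$ with probability $\delta$ given $Y=0$, and with probability $\delta(2-\delta)$ given $Y=1$. This outcome thus has probability at least $\delta$, and it gives $Y=1$ the posterior probability $(2-\delta)/(3-\delta)\ge7/11$. Keeping only its term in a sum of non-negative terms,

$$
f(T)=\sum_x P(X_T=x)\big(1-H(Y\mid X_T=x)\big)\ \ge\ \delta\big(1-h(\tfrac7{11})\big)\ >\ \frac{\delta}{20},
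$$

because $h(7/11)<0.946$.

The ratio of the GREEDY value to $\mathrm{OPT}$ is therefore at most $80B\delta=80B\,2^{-B}$. ∎
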